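# Sharp Limits of Non-parametric Regression Estimates with Dependent Censoring from Finitely Many Known Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a response $Y\in[0,1]$ with covariate $X\in R^d$ be censored on the right by $t$. Zheng estimated $m(x)=E(Y|X=x)$ by applying nearest neighbor weights to transformed responses, and proved strong consistency under independent censoring.

We find how far independence can be relaxed when the law of $t$ given $(X,Y)$ is a mixture of $N$ known laws, with unknown weights depending arbitrarily on $(X,Y)$. Each law has a positive continuous density on $[0,1]$ and some mass beyond 1. We give a necessary and sufficient condition on these laws for a consistent estimate to exist. When it holds, an estimate of Zheng's form, with transformations depending on $n$, is strongly consistent. For uniform $X$ and $p$-Hölder $m$ $(p\le1)$, we determine the order of the minimax risk at a point for every such family. Two analytic laws give the order $n^{-p/(\kappa p+d)}$, where $\kappa$ is one of $2,3,5,7,9,\dots$. Three analytic laws, affinely independent on $[0,1]$, rule out consistency. Yet for every $N\ge3$ and $0<\alpha<1$, an open dense set of $N$-tuples of $\alpha$-Hölder densities gives $\kappa=2/(1-\alpha)$.

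&nbsp;

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a random vector $(X,Y)$ in $R^d\times R$. For a given $x$, list the first $n$ covariates as $X_{R_1},\dots,X_{R_n}$ by increasing Euclidean or maximum-norm distance from $x$, with ties resolved by index. Stone's [1] estimate of $m(x)=E(Y|X=x)$ is

$$m_n(x)=\sum_{i=1}^nV_{ni}Y_{R_i},\tag{1}$$

where the $V_{ni}$ are non-random, non-negative and sum to one. Extending a theorem of Devroye [2], Chen Xiru [3] proved that $m_n(x)\to m(x)$ a.s., for $P_X$-almost all $x$, under these conditions:

(B1) $Y$ is bounded.

(B2) For some integers $k=k_n$ with $k/n\to0$ and $k/\log n\to\infty$, we have $\sum_{i>k}V_{ni}\to0$ and $\log n\sum_{i\le k}V_{ni}^2\to0$.

(B3) $\sup_n\max_{|A|\le k\varepsilon}\sum_{i\in A}V_{ni}\to0$ as $\varepsilon\to0$.

Under censoring one observes independent copies of $(X,Z,\delta)$, where $Z=\min(Y,t)$ and $\delta=I_{(Y<t)}$. For independent censoring with distribution function $G$, Zheng [4] carried Chen's theorem over to

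$$m_n^*(x)=\sum_{i=1}^nV_{ni}Y^*_{R_i},\qquad Y^*=\delta\varphi_1(Z)+(1-\delta)\varphi_2(Z).\tag{2}$$

He assumed that $G$ has mass beyond the range of $Y$, and allowed any continuous pair $\varphi=(\varphi_1,\varphi_2)$ with

$$[1-G(y)]\varphi_1(y)+\int_{-\infty}^y\varphi_2\,dG=y.\tag{3}$$

The choice $\varphi_2=0$ is that of Koul, Susarla and Van Ryzin [5]. Later work gave local linear versions [6], universal consistency [7], doubly robust transformations [8] and rates for local Kaplan–Meier estimates [9]. All of it takes $t$ and $Y$ to be independent, at least given $X$.

Tsiatis [10] showed that some restriction on the dependence is needed. Identification has been obtained from a known copula [11] and from parametric copulas and margins [12], and ratios of covariate effects are identified under an exclusion restriction [13].

This paper starts from the fact that (3) is one equation for two functions, so that one pair may serve several censoring laws. Such a pair stays unbiased even if each subject's censoring law is chosen by looking at $Y$. We ask how far this can be pushed, by (2) or by any other method. Throughout, $0\le Y\le1$, and we assume:

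(C1) $G_1,\dots,G_N$ are given distribution functions with $G_j(0)=0$, $G_j(1)<1$ and continuous positive densities $g_j$ on $[0,1]$. We write $S_j=1-G_j$.

(C2) $P(t\le u|X,Y)=\sum_j\pi_j(X,Y)G_j(u)$ for unknown measurable weights $\pi_j\ge0$ with sum one.

Equivalently, there is an unobserved label $J\in\{1,\dots,N\}$, the law of $(X,J,Y)$ is unrestricted, and given $(X,J,Y)$ the variable $t$ has law $G_J$. For instance, $J$ may be an unrecorded health state that affects both survival and drop-out. The case $N=1$ is the model of [4].

Theorem 1 decides when consistent estimation is possible. Theorem 2 shows that the form (2) attains the minimax order for every family. Theorems 3 and 4 compute this order, and show that smoothness of the censoring densities is the obstacle. We know of no earlier criterion or rates for the model (C1), (C2). The duality between linear estimates and two-point lower bounds, used in the Lemma and in Theorem 2, is a known method; see Donoho and Liu [14], Juditsky and Nemirovski [15], and Polyanskiy and Wu [16].

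From now on a *pair* is any $\varphi\in C[0,1]^2$. We write $b=\varphi_2-\varphi_1$, and $\|\cdot\|_2$ is the norm of $L^2[0,1]$. Put

$$T_j\varphi(y)=E(Y^*|X,J=j,Y=y)=S_j(y)\varphi_1(y)+\int_0^y\varphi_2g_j\,du,\tag{4}$$

$$e(\varphi)=\max_{j,y}|T_j\varphi(y)-y|,\qquad \beta(M)=\inf\{e(\varphi):\|b\|_2\le M\}\quad(0\le M\le\infty).\tag{5}$$

The function $\beta$ is non-increasing and tends to $\beta(\infty)$. The constant pair $(1/2,1/2)$ gives $\beta\le1/2$. If $\varphi_1(y)=\int_0^ya\,du$ with $a$ continuous, differentiating (4) gives

$$T_j\varphi(y)-y=\int_0^y(aS_j+bg_j-1)\,du.\tag{6}$$

Three examples show what can happen.

**Example 1** Let $G_j(u)=\theta_ju$ on $[0,1]$, with $0<\theta_j<1$. The pair $(z,2z)$ has $e(\varphi)=0$ whatever the $\theta_j$ are. This is Example 1 of [4] for a uniform law. Given $Y$, a censored value is uniform on $[0,Y]$, as in Vardi's multiplicative censoring [17].

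**Example 2** Let $S_1=e^{-u}$ and $S_2=e^{-2u}$. By (6), the functions $a=2e^u-e^{2u}$ and $b=e^{2u}-e^u$ give $e(\varphi)=0$.

**Example 3** Add $S_3=e^{-3u}$ to Example 2. On $[1/2,1)$ the functions $(v_1,v_2,v_3)=(1,-2e^u,e^{2u})/(e^u-1)^2$ satisfy

$$\sum_jv_j=1,\qquad\sum_jv_jS_j=0,\qquad\sum_jv_jg_j=0.\tag{7}$$

So the three equations $aS_j+bg_j=1$ are incompatible.

It turns out that a solution of (7) prevents consistent estimation only if it is regular enough. The exact condition for consistency is the following.

(C3) On no subinterval of $[0,1]$ of positive length does (7) have a solution $v_1,\dots,v_N$ of bounded variation.

We first give a dual formula for $\beta$. Let $\nu=(\nu_1,\dots,\nu_N)$ be a finite signed measure on $\Omega=\{1,\dots,N\}\times[0,1]$, with total variation norm $\|\nu\|$. Set

$$v_j(u)=\nu_j((u,1]),\qquad q_\nu=\sum_jv_jg_j,\qquad\Delta_\nu=\int y\,d\nu=\int_0^1\sum_jv_j\,du.$$

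The map from the law of $(J,Y)$ to the law of $(Z,\delta)$ extends linearly to signed measures. Denote it by $\nu\mapsto\nu^\circ$. On $\{\delta=0\}$ the measure $\nu^\circ$ has density $q_\nu$. Its $Z$-marginal $\nu^Z$ has total mass $\nu(\Omega)$, and $\nu^Z((u,1])=\sum_jv_j(u)S_j(u)$. Since $Y^*=\varphi_1(Z)+(1-\delta)b(Z)$,

$$\sum_j\int T_j\varphi\,d\nu_j=\int\varphi_1\,d\nu^Z+\int_0^1bq_\nu\,du.\tag{8}$$

If $\nu^Z=0$, then $\nu^\circ$ has density $-q_\nu$ on $\{\delta=1\}$.

**Lemma** For $0\le M\le\infty$, with the convention $\infty\cdot0=0$,

$$\beta(M)=\max\{\Delta_\nu-M\|q_\nu\|_2:\ \|\nu\|\le1,\ \nu^Z=0\}.\tag{9}$$

Moreover, $\beta(\infty)=0$ if and only if (C3) holds.

**Proof** If $\nu^Z=0$, then (8) gives $\Delta_\nu-\int bq_\nu\le e(\varphi)\|\nu\|$. So $\beta(M)$ is at least the right side of (9). If $\beta(M)=0$, equality holds at $\nu=0$.

Suppose $\beta(M)>0$. It is the distance in $C(\Omega)$ from the function $y$ to the convex set $\{T\varphi:\|b\|_2\le M\}$. By the Hahn–Banach and Riesz theorems there is $\nu$ with $\|\nu\|=1$ and

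$$\Delta_\nu-\int\varphi_1\,d\nu^Z-\int bq_\nu\ge\beta(M)$$

for all continuous $\varphi_1$ and $b$ with $\|b\|_2\le M$. As $\varphi_1$ is arbitrary, $\nu^Z=0$. Taking the infimum over $b$ proves (9).

We record a consequence. Let $v_1,\dots,v_N$ be right-continuous, of bounded variation, and zero outside $I=[u_0,u_1)\subset[0,1]$, with $\sum v_jS_j=0$. Put $\nu_j=-dv_j$, including the jumps at both ends of $I$. Then each $\nu_j$ has total mass zero, $\nu_j((u,1])=v_j(u)$, and $\nu^Z=0$. Hence

$$\beta(M)\sum_j{\rm Var}(v_j)\ \ge\ \int_I\sum_jv_j\,du-M\Big\|\sum_jv_jg_j\Big\|_2,\tag{10}$$

where Var denotes total variation over $R$.

If (C3) fails, restrict a solution of (7) to such an interval $I$ and replace it by its right limits. This preserves (7), because $S_j$ and $g_j$ are continuous. Then (10) gives $\beta(\infty)>0$.

Conversely, let $\beta(\infty)>0$ and let $\nu$ attain (9) for $M=\infty$. Its functions $v_j$ are right-continuous and of bounded variation. They satisfy $\sum v_jS_j=0$. They also satisfy $\sum v_jg_j=0$ almost everywhere, hence everywhere on $[0,1)$. The sum $\sigma=\sum v_j$ has positive integral, so by right-continuity it exceeds a positive constant on some interval. There the functions $v_j/\sigma$ have bounded variation and solve (7). ∎

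**Theorem 1** Assume (C1).

(i) Suppose (C3) holds and the weights satisfy (B2), (B3). Then there are pairs $\varphi^{(n)}$, depending only on the $G_j$ and the weights, such that the estimate (2) formed with $\varphi^{(n)}$ satisfies
$$m_n^*(x)\to m(x)\quad\text{a.s., for }P_X\text{-almost all }x,$$
under every law satisfying (C2).

(ii) Suppose (C3) fails. Then there are two laws satisfying (C2), with $X$ uniform on $[0,1]^d$, which give the same distribution to $(X,Z,\delta)$, while their regression functions differ in absolute value by a positive constant. So no estimate is consistent under both, even in probability. Under both laws, $t$ has distribution $N^{-1}\sum G_j$, is independent of $Y$, and is independent of $X$.

**Proof** (i) For $n\ge2$ put
$$\eta_n=\Big(\log n\sum_{i\le k}V_{ni}^2\Big)^{1/2}+\sum_{i>k}V_{ni}.$$
By (B2), $\eta_n\to0$. Since $\beta(\infty)=0$, we can choose pairs $\varphi^{(n)}$ with both components bounded by $\eta_n^{-1/2}$ and with $e(\varphi^{(n)})\to0$. Let $\xi_i=Y_i^*-T_{J_i}\varphi^{(n)}(Y_i)$. Then

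$$|m_n^*(x)-m_n(x)|\le e(\varphi^{(n)})+2\eta_n^{1/2}+\Big|\sum_{i\le k}V_{ni}\xi_{R_i}\Big|.$$

Given all the $(X_i,J_i,Y_i)$, the $\xi_i$ are independent and centered, and each lies in an interval of length $2\eta_n^{-1/2}$. By Hoeffding's inequality, the last term exceeds $\varepsilon$ with probability at most $2\exp(-\varepsilon^2\log n/(2\eta_n))$. This is summable, so $m_n^*(x)-m_n(x)\to0$ a.s. Chen's theorem finishes the argument.

(ii) Take the measure $\nu$ built from a solution of (7) in the Lemma, scaled so that $\|\nu\|=1$. Then $\nu^\circ=0$, $\Delta_\nu>0$, and each $\nu_j$ has total mass zero. Let $F=\sum_j|\nu_j|$, a probability on $[0,1]$. Let $\theta(x)$ be $1$ on one half of the cube and $-1$ on the other. Define two laws by

$$P_\pm(J=j,\ Y\in dy\,|\,X=x)=N^{-1}\{F(dy)\pm\theta(x)\nu_j(dy)\}.$$

They give the same distribution to the observations, because $\nu^\circ=0$. Their regression functions are $\int y\,dF\pm\theta(x)\Delta_\nu/N$. Integrating over $y$ shows that $J$ is uniform and independent of $X$. Integrating over $x$ shows that $J$ is independent of $Y$. The statements about $t$ follow. ∎

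Part (ii) applies to Example 3. It shows in particular that the independence assumed in [4] must be read as independence of $t$ from the pair $(X,Y)$, which is how it is used there. Independence from $Y$ and from $X$ separately is not enough for any estimate, even with $G$ known.

We turn to rates. Fix $0<p\le1$ and $x_0\in[0,1]^d$. Let $\mathcal P$ be the set of laws satisfying (C2) under which $X$ is uniform on the cube and $|m(x)-m(x')|\le\|x-x'\|^p$. Define

$$\mathcal R_n=\inf_{\hat m}\sup_{\mathcal P}E|\hat m-m(x_0)|,\qquad\rho_n=\inf_{1\le M<\infty}\Big\{\beta(M)+\Big(\frac{M^2}n\Big)^{\gamma}\Big\},\qquad\gamma=\frac p{2p+d},\tag{11}$$

where $\hat m$ ranges over all estimates based on $n$ observations. For complete data the optimal order is $n^{-\gamma}$ [18]. Below, $c,C,C'$ are positive constants that may depend on the $G_j$, $p$ and $d$, and $\asymp$ means equality up to such constants.

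**Theorem 2** Under (C1), $\mathcal R_n\asymp\rho_n$, and $\mathcal R_n\to\beta(\infty)$. The order $\rho_n$ is attained by (2), with equal weights on the first $k$ neighbors, for suitable $k$ and $\varphi$ depending on $n$.

**Proof** We begin with the upper bound. Let $M\ge1$, $\|b\|_2\le M$ and $e(\varphi)\le3$. By (4),

$$S_1(1)|\varphi_1(y)|\le4+M\|g_1\|_2+\int_0^y|\varphi_1|g_1\,du.$$

Gronwall's inequality gives $\max|\varphi_1|\le CM$. As the $g_j$ are bounded, $E(Y^{*2}|X)\le CM^2$. Also $|E(Y^*|X)-m(X)|\le e(\varphi)$.

The ball about $x_0$ of radius $\|X_{R_k}-x_0\|$ has $P_X$-measure at least $c\|X_{R_k}-x_0\|^d$, and this measure has mean $k/(n+1)$. Conditioning on the covariates and using Jensen's inequality, we obtain

$$E|m_n^*(x_0)-m(x_0)|\le e(\varphi)+C(k/n)^{p/d}+CMk^{-1/2}.\tag{12}$$

Since $\rho_n\le3/2$, we may choose $M$ and $\varphi$ as above with $e(\varphi)+(M^2/n)^\gamma\le2\rho_n$. If $M^2\le n$, take $k=\lceil n(M^2/n)^{d/(2p+d)}\rceil$; then (12) is at most $C\rho_n$. If $M^2>n$, then $\rho_n\ge1/2$ and the constant pair suffices.

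Using (12) with a fixed pair and $k=\lceil\sqrt n\rceil$ gives $\limsup\mathcal R_n\le\beta(\infty)$. If $\beta(\infty)>0$, take a maximizer in (9) for $M=\infty$. It has norm one, total mass zero and $\nu^\circ=0$. So $2\nu^+$ and $2\nu^-$ are probability laws for $(J,Y)$, which we take independent of $X$. They give the same distribution to the observations, and their means differ by $2\beta(\infty)$. Hence $\mathcal R_n\ge\beta(\infty)$, and the limit is proved.

For the lower bound we first find $M\ge1$, $\varepsilon\ge\rho_n/6$ and a signed measure $\nu$ of total mass zero such that

$$\|\nu\|\le1,\qquad\Delta_\nu=\varepsilon\le(M^2/n)^\gamma,\qquad\int f^2\le C\varepsilon^2/M^2,\tag{13}$$

where $f$ is a density of $\nu^\circ$ with respect to Lebesgue measure on $[0,1]\times\{0,1\}$.

If $\rho_n\le2n^{-\gamma}$, take $M=1$, $\varepsilon=n^{-\gamma}/3$, $\nu_1(dy)=6\varepsilon(2y-1)\,dy$, and $\nu_j=0$ for $j>1$.

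Otherwise take $\varepsilon=\rho_n/2$, and define $M>1$ by $(M^2/n)^\gamma=\varepsilon$. Then $\beta(M)\ge\varepsilon$ by (11). The Lemma gives $\nu$ with $\|\nu\|\le1$, $\nu^Z=0$ and $\Delta_\nu\ge\varepsilon+M\|q_\nu\|_2$. After multiplication by $\varepsilon/\Delta_\nu\le1$ it satisfies (13), since $\int f^2=2\|q_\nu\|_2^2$.

Let $\mu_0$ be the law under which $J=1$ and $Y$ is, with equal probabilities, either uniform on $[0,1]$ or equal to 1. By (C1), $\mu_0^\circ$ is at least $c$ times Lebesgue measure on $[0,1]\times\{0,1\}$. Put

$$\mu=\frac12\Big(\mu_0+\frac{|\nu|}{\|\nu\|}\Big),\qquad\theta(x)=\Big(1-\frac{\|x-x_0\|^p}{\varepsilon}\Big)_+ .$$

Let the law of $(J,Y)$ given $X=x$ be either $\mu$ or $\mu+\frac12\theta(x)\nu$. Both are probabilities. The first regression function is constant, and the second exceeds it by $\frac12(\varepsilon-\|x-x_0\|^p)_+$. So both models belong to $\mathcal P$, and their values at $x_0$ differ by $\varepsilon/2$.

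By (13), the $\chi^2$-divergence of the second model from the first, for one observation, is at most

$$C\int\theta^2dx\int f^2\le C'\varepsilon^{2+d/p}/M^2\le C'/n.$$

The Kullback divergence for the whole sample is therefore at most $C'$. Every test between the two models then errs with probability at least $e^{-C'}/4$ under one of them [19, Theorem 2.2]. Thus $\mathcal R_n\ge c\varepsilon$. ∎

For $\kappa>2$, the quantities $M^{-2/(\kappa-2)}$ and $(M^2/n)^\gamma$ are equal when both are $n^{-p/(\kappa p+d)}$. Since the two terms in (11) are monotone in $M$, Theorem 2 gives

$$\beta(M)\asymp M^{-2/(\kappa-2)}\ \text{ for large }M\quad\Longrightarrow\quad\mathcal R_n\asymp n^{-p/(\kappa p+d)}.\tag{14}$$

The same implication holds for upper and lower bounds separately.

To evaluate $\beta$ we use, for any three of the laws, the determinant

$$\Gamma=\det\begin{pmatrix}1&1&1\\S_1&S_2&S_3\\g_1&g_2&g_3\end{pmatrix}.$$

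Up to sign it is the Wronskian of $G_1-G_3$ and $G_2-G_3$. If $\Gamma\equiv0$ on $[0,1]$, then either $G_1\equiv G_3$ there, or $(G_2-G_3)/(G_1-G_3)$ is constant on an interval where the denominator has no zero. Hence

$$\Gamma\equiv0\quad\Longrightarrow\quad g_1,g_2,g_3\text{ are affinely dependent on some interval.}\tag{15}$$

On the other hand, suppose $\Gamma(u_0)\ne0$ and the three densities have bounded variation near $u_0$. Cramer's rule then solves (7) near $u_0$ by functions of bounded variation, so (C3) fails.

**Theorem 3** Assume (C1). Regard the $G_j$ as functions on $[0,1]$, and suppose they are analytic on this closed interval and not all equal.

(i) If three of them are affinely independent, then (C3) fails and $\lim\mathcal R_n>0$.

(ii) Otherwise all of them are convex combinations of two, say $G_1$ and $G_2$. Let $L=g_1/S_1-g_2/S_2$ be the difference of their hazard rates. Let $r$ be the highest order of a zero of $L$ at a point of $[0,1]$ where $G_1\ne G_2$, with $r=0$ if there is no such zero. Then

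$$\mathcal R_n\asymp n^{-p/(\kappa p+d)},\qquad\kappa=\max(2,\,2r+1).$$

**Proof** (i) An affine relation among analytic densities on an interval extends to $[0,1]$, and integrates to a relation among the $G_j$. So $\Gamma\not\equiv0$ by (15), and (C3) fails. Now apply the Lemma and Theorem 2.

(ii) Since $T_j\varphi$ is affine in $G_j$, only $j=1,2$ matter in (5). Put

$$D(u)=\frac1{S_1(u)}-\frac1{S_2(u)}=\frac1{S_2(u)}\Big(\exp\int_0^uL-1\Big).$$

We have $L\not\equiv0$. At a zero of $D$, the function $D$ vanishes to order one higher than $L$. So the poles of $D/L$ in $[0,1]$ are exactly the zeros of $L$ at which $G_1\ne G_2$. They are finite in number, and their highest order is $r$.

Let $\chi:[0,1]\to[0,1]$ be continuous, equal to 0 within distance $h$ of a pole, and equal to 1 at distance at least $2h$ from all poles. In (6) take $b=\chi D/L$ and $a=(1-bg_1)/S_1$. Then

$$aS_1+bg_1-1=0,\qquad aS_2+bg_2-1=S_2D(1-\chi).$$

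If $r=0$, then $\chi\equiv1$. So $\beta(M)=0$ for some finite $M$, and $\rho_n\asymp n^{-\gamma}$.

If $r\ge1$, then $e(\varphi)\le Ch$ and $\|b\|_2\le Ch^{1/2-r}$. Hence $\beta(M)\le CM^{-2/(2r-1)}$ for large $M$. For the reverse inequality, let $I$ have small length $h$ and one end at a pole of order $r$. On $I$ take $(v_1,v_2)=\pm(1/S_1,-1/S_2)$, with the sign of $D$ at the pole. The variations are at most $C$, and $v_1+v_2=|D|\ge c$, and $\sum v_jg_j=\pm L$. By (10),

$$C\beta(M)\ge ch-C'Mh^{r+1/2}.$$

Choosing $h^{r-1/2}=c/(2C'M)$ shows that $\beta(M)\asymp M^{-2/(2r-1)}$. Now apply (14). ∎

Every $r\ge1$ occurs: take the hazard rates $1$ and $1+(u-\frac12)^r$. Thus a single transversal crossing of two hazard rates already changes $\kappa$ from 2 to 3, for all estimates.

Theorem 3 suggests that two affinely independent laws are the limit. The next theorem shows that this is an effect of smoothness. For $0<\alpha<1$, let $C^\alpha$ be the space of functions on $[0,1]$ with finite norm

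$$\|g\|_\alpha=\sup|g|+\sup_{u\ne u'}\frac{|g(u)-g(u')|}{|u-u'|^\alpha}.$$

Let $\mathcal A$ be the open subset of $(C^\alpha)^N$ on which $g_j>0$ and $\int_0^1g_j<1$ for all $j$.

**Theorem 4** Let $N\ge3$, $0<\alpha<1$ and $\kappa=2/(1-\alpha)$.

(i) If $(g_1,\dots,g_N)\in\mathcal A$ and $\Gamma\not\equiv0$ for some three of the laws, then $\mathcal R_n\ge cn^{-p/(\kappa p+d)}$.

(ii) There is an open dense subset $\mathcal U$ of $\mathcal A$ such that every family in $\mathcal U$ satisfies (C3) and has $\mathcal R_n\asymp n^{-p/(\kappa p+d)}$.

**Proof** (i) Number the three laws 1, 2, 3, and fix an interval $I=[u_0,u_1)$ on which $|\Gamma|\ge c$. Put

$$g_j^h(u)=\frac1h\int_u^{u+h}g_j(\min(s,1))\,ds.$$

Then $|g_j^h-g_j|\le Ch^\alpha$ and $|(g_j^h)'|\le Ch^{\alpha-1}$. On $I$ solve

$$\sum_{j\le3}v_j=1,\qquad\sum_{j\le3}v_jS_j=0,\qquad\sum_{j\le3}v_jg_j^h=0,$$

and put $v_j=0$ for $j>3$. For small $h$ the determinant of this system stays away from zero. Cramer's rule gives $|v_j|\le C$ and $|v_j'|\le Ch^{\alpha-1}$ on $I$. Also

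$$\Big|\sum v_jg_j\Big|=\Big|\sum v_j(g_j-g_j^h)\Big|\le C'h^\alpha.$$

By (10), $Ch^{\alpha-1}\beta(M)\ge|I|-C'Mh^\alpha$. Taking $h^\alpha=|I|/(2C'M)$ yields $\beta(M)\ge cM^{-(1-\alpha)/\alpha}$ for large $M$. Since $(1-\alpha)/\alpha=2/(\kappa-2)$, the claim follows from (14).

(ii) By Daubechies [20], there is a real $C^1$ function $\psi$, supported in $[0,A]$ for some integer $A$, such that $\int\psi=0$ and the functions $2^{l/2}\psi(2^lu-i)$, for integers $l$ and $i$, are orthonormal.

Call an interval

$$Q=[sNA2^{-l},\,(s+1)NA2^{-l}]\subset[0,1],\qquad s,l=0,1,2,\dots,$$

a *block of level $l$*. It carries the $N$ functions

$$\psi_{Q,i}(u)=\psi\big(2^lu-(sN+i-1)A\big),\qquad i=1,\dots,N,$$

whose supports lie in $Q$ and do not overlap. For $g=(g_1,\dots,g_N)$ define the $N\times N$ matrix

$$H_Q(g)=\Big(2^{l(1+\alpha)}\int g_j\psi_{Q,i}\,du\Big)_{j,i}.$$

Let $\mathcal U$ consist of those $g\in\mathcal A$ for which the least singular values of the $H_Q(g)$, over all blocks, are bounded away from zero.

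*The set $\mathcal U$ is open.* Each map $H_Q$ is linear. Because $\int\psi=0$, its operator norm satisfies $\|H_Q(g)\|\le C_0\max_j\|g_j\|_\alpha$, with $C_0$ independent of $Q$ and $g$. The least singular value is 1-Lipschitz in the operator norm, and openness follows.

*The set $\mathcal U$ is dense.* Given $g\in\mathcal A$, write $H_Q(g)=P_QO_Q$, with $P_Q$ symmetric positive semidefinite and $O_Q$ orthogonal. Put

$$w_j=\sum_l2^{-l\alpha}\sum_{Q\text{ of level }l}\ \sum_i(O_Q)_{ji}\psi_{Q,i}.$$

The term of level $l$ is bounded by $C2^{-l\alpha}$, and its derivative by $C2^{l(1-\alpha)}$. So the series converges uniformly, and

$$|w_j(u)-w_j(u')|\le C\sum_l2^{-l\alpha}\min(1,2^l|u-u'|)\le C'|u-u'|^\alpha.$$

By orthonormality, $H_Q(w)=O_Q$. For $\eta>0$, the matrix $H_Q(g+\eta w)=(P_Q+\eta\,{\rm Id})O_Q$ therefore has all singular values at least $\eta$. Thus $g+\eta w\in\mathcal U$ for all small $\eta>0$.

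*The rate on $\mathcal U$.* Let $g\in\mathcal U$. The vectors $z_Q=H_Q(g)^{-1}(1,\dots,1)^T$ are uniformly bounded. For large $l$ take the pair

$$\varphi_1=0,\qquad\varphi_2=b=NA\,2^{l\alpha}\sum_{Q\text{ of level }l}\ \sum_iz_{Q,i}\psi_{Q,i}.\tag{16}$$

Then $|b|\le C2^{l\alpha}$. For every $j$ and every block $Q$ of level $l$,

$$\int_Qbg_j\,du=NA2^{-l}\big(H_Q(g)z_Q\big)_j=|Q|.$$

Hence $T_j\varphi(y)-y=\int_0^y(bg_j-1)\,du$ vanishes at the ends of these blocks. Every $y\in[0,1]$ is within $NA2^{-l}$ of such an end, so $e(\varphi)\le C2^{-l(1-\alpha)}$. It follows that $\beta(M)\le CM^{-(1-\alpha)/\alpha}$ for large $M$. The Lemma gives (C3), and (14) gives the upper bound for $\mathcal R_n$.

Finally, suppose $\Gamma\equiv0$ for $g_1,g_2,g_3$. By (15), three rows of $H_Q(g)$ would be linearly dependent for every block inside some interval. This is impossible for $g\in\mathcal U$, so (i) gives the lower bound. ∎

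The exponent in Theorem 4 does not depend on $N$, and it tends to zero as $\alpha\to1$. The three exponential laws of Example 3 admit no consistent estimate, but suitable perturbations of them, arbitrarily small in $C^\alpha$, admit a polynomial rate. The pair (16) that attains this rate is the reverse of the one in [5]: it replaces every *uncensored* response by zero.

Lastly, suppose the $G_j$ are unknown, but a separate sample from each is available. Strong consistency then still holds. We claim no rate in this case.

**Theorem 5** Assume (C1)–(C3), (B2) and (B3). Let $\hat G_j$ be the empirical distribution function of a sample of size $n$ from $G_j$, these samples being independent of the censored data. Then there are pairs $\hat\varphi^{(n)}$, computed from the $\hat G_j$ and the weights alone, for which $m_n^*(x)\to m(x)$ a.s., for $P_X$-almost all $x$.

**Proof** Let $B_n=\min(n^{1/3},\eta_n^{-1/2})$. The pairs whose components have bound and Lipschitz constant at most $B_n$ form a compact set in the uniform norm. Let $\Phi_n$ be a finite $1/n$-net in this set. Lipschitz pairs are dense and $e$ is 1-Lipschitz in this norm, so $\min_{\Phi_n}e\to\beta(\infty)=0$.

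Define $\hat e$ as in (4) and (5), with $\hat G_j$ in place of $G_j$ and a supremum over $y$. Let $\hat\varphi^{(n)}$ be the first minimizer of $\hat e$ in $\Phi_n$. Integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality give

$$\max_{\Phi_n}|\hat e-e|\le3B_n\max_j\sup_u|\hat G_j(u)-G_j(u)|\to0\quad\text{a.s.}$$

So $e(\hat\varphi^{(n)})\to0$ a.s. Conditionally on the separate samples, the proof of Theorem 1(i) now applies. ∎
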